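Claude

*Autonomous unpublished manuscript*

UDC 519.85

# Accumulation of the lower error and the limits of acceleration in model generality

**Abstract.** An inexact model of a convex function has two errors: $\delta_1$ in the lower inequality and $\delta_2$ in the upper one. It is known that $\delta_2$ accumulates in every accelerated method, while $\delta_1$ does not accumulate under an additional homogeneity assumption. We drop this assumption and find the minimax rate, up to absolute constants, for all values of both errors. The lower error also accumulates in every accelerated method, including randomized ones, but it is cheaper than the upper error by exactly one logarithm. In particular, for $\delta_2=0$, accuracy of order $\delta_1$ takes $\Theta(K/\ln K)$ oracle calls, where $K=LR^2/\delta_1$. A new level method attains the optimal rate.

Bibliography: 15 titles.

## 1. Introduction

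Consider the problem
$$f(x)\to\min_{x\in Q\subseteq\mathbb R^n},\tag{1.1}$$
where $Q$ is closed and convex and $f$ is convex. A starting point $x_0\in Q$ is given, and some solution $x_*$ satisfies $\|x_0-x_*\|\le R$. We write $f_*=f(x_*)$. Norms without a subscript are Euclidean.

The objective is accessed through a model [1–3], which we take in the two-error form of [1, (3.1)]. At a point $x\in Q$ the oracle returns a continuous convex function $m_x(\cdot)=f(x)+\psi_\delta(\cdot,x)$ on $Q$ such that
$$m_x(x)=f(x),\qquad m_x(y)-\delta_1\le f(y)\le m_x(y)+\frac L2\|y-x\|^2+\delta_2\quad\text{for all }y\in Q.\tag{1.2}$$
We call $m_x$ a *$(\delta_1,\delta_2,L)$-model* of $f$ at $x$. The numbers $\delta_1,\delta_2\ge0$ are its *lower* and *upper* errors.

After $N$ oracle calls, the gradient method ($p=1$) and the fast gradient method ($p=2$) give [1, Theorems 3 and 6]
$$f(x_N)-f_*=O\Big(\frac{LR^2}{N^p}+\delta_1+N^{p-1}\delta_2\Big).\tag{1.3}$$
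The different behaviour of the two errors in (1.3) is the basis of the approach to stochastic optimization in [1]. For $p=2$, however, the estimate requires the lower error to shrink linearly as $y$ approaches $x$, as $\delta_1\|y-x\|/R$ does [1, Assumption 4]. Errors of this homogeneous kind also appear in [4, 5], and distance-dependent upper errors are studied in [6].

Without such an assumption, one can merge the errors into $\delta=\delta_1+\delta_2$. For linear and composite models, the intermediate gradient methods [7, 8] then give
$$O\Big(\frac{LR^2}{N^2}+R\sqrt{\frac{L\delta}{N}}+\delta\Big).\tag{1.4}$$
Accumulation of the merged error is unavoidable [9]. But the proof uses nonsmooth functions with exact subgradients, for which $\delta_1=0$, so it says nothing about the lower error. Moreover, if $Q=\mathbb R^n$ and $\delta_2=0$, an affine model satisfying (1.2) must be the exact linearization of $f$. The following question is therefore specific to model generality.

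*Does a lower error that is merely bounded accumulate, or can a better method avoid this?*

We show that it accumulates, so the homogeneity assumption in [1] cannot be dropped, whatever the method. We also show that (1.4) is not optimal when the lower error dominates, and we find the optimal rate.

Section 2 states the results and their consequences. Section 3 contains the method, the proofs of both bounds, and an application to strongly convex problems.

## 2. Main results

For $L,R>0$, $\delta_1,\delta_2\ge0$ and $N\ge1$, put
$$\omega=\delta_2+\frac{LR^2}{N^3},\qquad \Lambda=\ln\Big(2+\frac{\delta_1}{\omega}\Big),$$
$$E_N=\frac{LR^2}{N^2}+R\sqrt{\frac LN\Big(\frac{\delta_1}{\Lambda}+\delta_2\Big)}+\delta_1+\delta_2.\tag{2.1}$$
Unless stated otherwise, the constants in $O$, $\Omega$, $\Theta$ and $\asymp$ are absolute. Note that
$$E_N\asymp R\sqrt{\frac LN\Big(\omega+\frac{\delta_1}\Lambda\Big)}+\delta_1+\delta_2.\tag{2.2}$$

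**Theorem 1.** *There is a deterministic method which, given $L,R,\delta_1,\delta_2,N$, makes at most $N$ calls to the oracle (1.2) and returns $\hat x\in Q$ with*
$$f(\hat x)-f_*=O(E_N).$$
*For each call it solves one auxiliary problem $\min_{p\in Q}\{m_y(p)+\frac\lambda2\|p-u\|^2\}$.*

These are the same auxiliary problems as in [1], and as there we assume that they are solved exactly. Unlike the methods of [1], ours also uses the values $f(y)=m_y(y)$.

**Theorem 2.** *There is an absolute constant $c_*>0$ with the following property. For all $L,R,\delta_1,\delta_2,N$ there is a dimension $n$ such that, for $x_0=0$, any closed convex $Q\subseteq\mathbb R^n$ containing the ball $\{\|x\|\le R\}$, and any randomized method making at most $N$ calls, some problem (1.1) with a deterministic oracle (1.2) gives*
$$\mathbb E[f(\hat x)]-f_*\ge c_*E_N.$$

The method in Theorem 2 receives each model as a whole function and may process it in any way. Together the two theorems say that (2.1) is the dimension-free minimax rate.

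**Corollary.** *Let $\delta_2=0$.*

1. *If a method guarantees expected error at most $CLR^2/N^2+\rho_N\delta_1$ for all $L,R,\delta_1$, then $\rho_N\ge N/C'$, where $C'$ depends only on $C$.*
2. *Fix $C\ge16$ and let $K=LR^2/\delta_1\to\infty$. The number of calls necessary and sufficient for accuracy $C\delta_1$ is $\Theta(K/\ln K)$, with constants depending on $C$.*

*Proof.* For the first claim take $\delta_1=C'LR^2/N^3$. Theorem 2 gives
$$c_*\sqrt{C'/\ln(2+C')}\le C+C'\rho_N/N.$$
Choose $C'$ so that the left side is at least $C+1$.

For the second claim, if $N\le K$ then $\Lambda\le\ln(2+K^2)$. Theorem 2 then requires $C\ge c_*\sqrt{K/(N\ln(2+K^2))}$, which is the lower bound. The upper bound is Theorem 3 below with $T=\lceil K^{1/4}\rceil$. ∎

Thus the three kinds of error have three different costs. If only one error, of size $\delta$, is present and $K=LR^2/\delta$, then accuracy of order $\delta$ takes the following number of calls.

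| Error | Oracle calls |
|---|---|
| homogeneous lower error ($Q$ of diameter $R$) [1] | $\Theta(\sqrt K)$ |
| bounded lower error (this paper) | $\Theta(K/\ln K)$ |
| bounded upper error [1, 9] | $\Theta(K)$ |

The logarithm has the same source in both theorems. A step that starts at the centre of the model pays no lower error, since the model is exact there. If $t$ such steps reveal only $O(t)$ units of squared distance to the solution, then the next step lowers $f$ by an amount of order $1/t$. These decreases add up to a harmonic sum, which the method exploits and the hard function has to accommodate.

Several ingredients are standard. The outer loop of the method is the gap reduction of level methods [10, 11]. The hard function is a chain of the Nemirovski–Yudin type [12], hidden at random and shielded from distant queries in the spirit of [13, 14]. Harmonic coefficients in such chains were used in [15] for a different purpose, a lower bound on the last iterate of the subgradient method. The new parts are the inner loop of Lemma 1 and the models of Lemma 4.

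## 3. Model generality

Put
$$H_t=\sum_{s=1}^t\frac1s,\qquad \alpha_t=\frac{H_t}t,\qquad A_t=\sum_{s=1}^t\alpha_s,\qquad A_0=0,\qquad \theta_t=\frac{\alpha_t}{A_t}.$$
Since $\alpha_t$ decreases, so does $\theta_t$, with $\theta_1=1$ and $\theta_2=3/7$. From $H_t^2-H_{t-1}^2\le2\alpha_t$ we get
$$A_t\ge\frac{H_t^2}2,\qquad tA_t\theta_t^2\le\frac2t.\tag{3.1}$$

The method has an integer parameter $T\ge1$. We write $\bar\delta=\delta_1+T\delta_2$.

> **Algorithm 1. One round**
>
> **Input:** points $x,u\in Q$, level $\ell$, parameters $\tau\in(0,1]$, $r>0$, $T$.
>
> 1. Set $v_1:=u$.
> 2. For $t=1,\dots,T$:
>    - Set $y_t:=(1-\tau)x+\tau v_t$ and $\lambda_t:=4L\tau\theta_t$. Call the oracle at $y_t$.
>    - Set $p_t:=\arg\min_{p\in Q}\{m_{y_t}(p)+\frac{\lambda_t}2\|p-u\|^2\}$.
>    - Set $\Gamma_t:=\|p_t-u\|^2+\frac2{\lambda_t}(m_{y_t}(p_t)-\ell)$.
>    - If $\Gamma_t>tr^2$, stop and return a **cut** $(p_t,t)$.
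>    - Set $v_{t+1}:=(1-\theta_t)v_t+\theta_tp_t$.
> 3. Return a **descent** $y_{T+1}:=(1-\tau)x+\tau v_{T+1}$.

> **Algorithm 2. Gap reduction**
>
> **Input:** point $x\in Q$, upper estimate $\bar f$, gap $G$, centre $x_0$, radius $R$, parameter $T$.
>
> 1. Set $\Delta:=G/2$, $\ \ell:=\bar f-\Delta$, $\ \tau:=\max\{8\bar\delta/\Delta,\sqrt{\Delta/(LR^2)}\}$, $\ r^2:=\Delta H_T/(64L\tau)$.
> 2. Set $u:=x_0$, $S:=0$, $k:=0$.
> 3. While $S\le R^2$ and $k<2/\tau$, run Algorithm 1:
>    - after a cut, set $u:=p_t$ and $S:=S+tr^2$;
>    - after a descent, set $x:=y_{T+1}$ and $k:=k+1$.
>
> **Output:** $(x,\bar f,3G/4)$ if $S>R^2$, and $(x,\bar f-G/4,3G/4)$ otherwise.

### 3.1. A level method for problems admitting a model

**Lemma 1.** *If Algorithm 1 returns a cut and $f_*+\delta_1\le\ell$, then*
$$\|p_t-x_*\|^2\le\|u-x_*\|^2-tr^2.\tag{3.2}$$
*If it returns a descent, then, for any value of $\ell$,*
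$$f(y_{T+1})-\ell\le(1-\tau)(f(x)-\ell)+\frac{8L\tau^2r^2}{H_T}+\bar\delta.\tag{3.3}$$

*Proof.* The objective defining $p_t$ is $\lambda_t$-strongly convex, so
$$m_{y_t}(x_*)+\frac{\lambda_t}2\|x_*-u\|^2\ge m_{y_t}(p_t)+\frac{\lambda_t}2\|p_t-u\|^2+\frac{\lambda_t}2\|x_*-p_t\|^2.$$
If $f_*+\delta_1\le\ell$, then $m_{y_t}(x_*)\le\ell$. Hence $\|p_t-x_*\|^2\le\|u-x_*\|^2-\Gamma_t$, which proves (3.2).

Now suppose that $\Gamma_t\le tr^2$ for all $t\le T$, and put $b=(1-\tau)(f(x)+\delta_1)+\tau\ell$. We have
$$y_{t+1}=(1-\theta_t)y_t+\theta_t\big((1-\tau)x+\tau p_t\big),\qquad y_{t+1}-y_t=\tau\theta_t(p_t-v_t).$$
Apply the right inequality in (1.2), then convexity of $m_{y_t}$ together with $m_{y_t}(y_t)=f(y_t)$ and $m_{y_t}(x)\le f(x)+\delta_1$:
$$f(y_{t+1})-b\le(1-\theta_t)(f(y_t)-b)+\tau\theta_t(m_{y_t}(p_t)-\ell)+\frac{L\tau^2\theta_t^2}2\|p_t-v_t\|^2+\delta_2.\tag{3.4}$$
The condition $\Gamma_t\le tr^2$ means that
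$$m_{y_t}(p_t)-\ell\le2L\tau\theta_t\big(tr^2-\|p_t-u\|^2\big).\tag{3.5}$$
Moreover,
$$\|v_{t+1}-u\|^2+\frac{\theta_t}2\|p_t-v_t\|^2\le(1-\theta_t)\|v_t-u\|^2+2\theta_t\|p_t-u\|^2.\tag{3.6}$$
For $t=1$ this holds because $v_1=u$ and $v_2=p_1$. For $t\ge2$ it follows from $\theta_t\le1/2$ and the identity
$$\|v_{t+1}-u\|^2+\theta_t(1-\theta_t)\|p_t-v_t\|^2=(1-\theta_t)\|v_t-u\|^2+\theta_t\|p_t-u\|^2.$$

Let $\Phi_t=f(y_t)-b+L\tau^2\theta_t\|v_t-u\|^2$. Substitute (3.5) into (3.4), add (3.6) multiplied by $L\tau^2\theta_t$, and use $\theta_{t+1}\le\theta_t$. This gives
$$\Phi_{t+1}\le(1-\theta_t)\Phi_t+2L\tau^2r^2\,t\theta_t^2+\delta_2.$$
Multiply by $A_t$, note that $A_t(1-\theta_t)=A_{t-1}$, and sum over $t\le T$. By (3.1),
$$A_T\Phi_{T+1}\le4L\tau^2r^2H_T+TA_T\delta_2.$$
Dividing by $A_T\ge H_T^2/2$ and using $f(y_{T+1})-b\le\Phi_{T+1}$ proves (3.3). ∎

Call a triple $(x,\bar f,G)$ *valid* if $f(x)\le\bar f\le f_*+G$.

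**Lemma 2.** *Suppose that the input triple of Algorithm 2 is valid, $\|x_0-x_*\|\le R$, and $16\bar\delta\le G\le LR^2$. Then the output triple is valid, and the number of oracle calls is at most*
$$95\,T\sqrt{\frac{LR^2}G}+2048\,\frac{LR^2\bar\delta}{G^2H_T}.\tag{3.7}$$

*Proof.* The bounds on $G$ ensure that $\tau\le1$. By the choice of $r$ and $\tau$, each of the last two terms in (3.3) is at most $\tau\Delta/8$. Initially $f(x)-\ell\le\Delta$, so after $k$ descents
$$f(x)-\ell\le\frac\Delta4+\frac{3\Delta}4(1-\tau)^k.$$
In particular, $f(x)\le\bar f$ throughout.

If the loop ends with $k\ge2/\tau$, then $(1-\tau)^k\le e^{-2}<1/3$. Thus $f(x)\le\ell+\Delta/2=\bar f-G/4$, and the output is valid.

If the loop ends with $S>R^2$, then $f_*+\delta_1>\ell$, since otherwise (3.2) would give $0\le\|u-x_*\|^2\le R^2-S$. Hence $\bar f<f_*+\delta_1+G/2\le f_*+3G/4$, and the output is again valid.

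Before the last round there are fewer than $2/\tau$ descents, and the rounds ending in cuts have used at most $R^2/r^2$ calls. The total is therefore at most
$$\frac{3T}\tau+\frac{64L\tau R^2}{\Delta H_T}\le67\,T\sqrt{\frac{LR^2}\Delta}+512\,\frac{LR^2\bar\delta}{\Delta^2H_T}.$$
Substituting $\Delta=G/2$ gives (3.7). ∎

**Theorem 3.** *For every integer $T\ge1$ and every $\varepsilon>0$ with $\varepsilon\ge16(\delta_1+T\delta_2)$, a point with $f(x)-f_*\le\varepsilon$ can be found in at most*
$$1+710\,T\sqrt{\frac{LR^2}\varepsilon}+4700\,\frac{LR^2(\delta_1+T\delta_2)}{\varepsilon^2H_T}$$
*oracle calls.*

*Proof.* Call the oracle at $x_0$. Let $x$ minimize $m_{x_0}(\cdot)+\frac L2\|\cdot-x_0\|^2$ over $Q$, and let $\bar f$ be the minimal value plus $\delta_2$. By (1.2), the triple $(x,\bar f,G_0)$ is valid for $G_0=LR^2/2+\delta_1+\delta_2$.

Apply Algorithm 2 repeatedly while $G>\varepsilon$. If $G_0>\varepsilon$, then $\delta_1+\delta_2<G_0/16$, so $G_0\le LR^2$ and Lemma 2 applies to every run. Counted from the last run, the input gaps exceed $\varepsilon(4/3)^i$, $i=0,1,\dots$ Summing (3.7) as two geometric series proves the claim. ∎

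*Proof of Theorem 1.* For $N=1$ the initial step above suffices. For $N\ge2$, Theorem 3 gives accuracy
$$O\bigg(R\sqrt{\frac LN\Big(T^4\frac{LR^2}{N^3}+T\delta_2+\frac{\delta_1}{H_T}\Big)}+\delta_1+T\delta_2\bigg)$$
within $N$ calls. Put $\zeta=\delta_1/\omega$ and $T=\lfloor(1+\zeta)^{1/8}\rfloor$. Then $H_T\asymp\Lambda$ and $T\delta_2\le(1+\zeta)\delta_2\le\delta_1+\delta_2$. Also,
$$T^4\frac{LR^2}{N^3}+T\delta_2\le\omega\sqrt{1+\zeta}=O\Big(\omega+\frac{\delta_1}\Lambda\Big).$$
The theorem now follows from (2.2). ∎

### 3.2. A lower bound for problems admitting a model

Let $J=N+1$ and $I=\{-J+1,\dots,J\}$. We first build hard functions on the orthant $\mathbb R^I_+$ and then hide their coordinates in a larger space.

Call a convex function $g$ on $\mathbb R^I_+$ a *chain of height $Z>0$ and curvature $\nu\ge0$* if the following hold for some $\eta>0$.

- **(a)** Whenever $1\le j\le J$ and $z_l\le\eta$ for all $l\ge j$, the function $g$ has a $(\delta_1,\delta_2,\nu)$-model $\hat g_{j,z}$ at $z$, and $\hat g_{j,z}(w)$ depends only on $j$, $(z_l)_{l\le j}$ and $(w_l)_{l\le j}$.
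- **(b)** $g(Z,\dots,Z)\le-Z/2$; $\ g(z)\ge-Z/4$ whenever $z_J\le\eta$; and $g(z)\le\|z\|/2$ for all $z$.
- **(c)** $g$ and all $\hat g_{j,z}$ are $1$-Lipschitz in the $1$-norm.

**Lemma 3.** *If there is a chain with $2J\nu Z^2\le LR^2$, then the assertion of Theorem 2 holds with $Z/8$ in place of $c_*E_N$.*

*Proof.* **The function on the orthant.** Split $n=2Jn_0$ coordinates into blocks of size $n_0$, indexed by $I$. Choose a coordinate $i_l$ in each block, uniformly and independently. Put $M=Z\sqrt{2J}/R$, so that $\nu M^2\le L$. For $x\in\mathbb R^n_+$ define
$$z(x)=(Mx_{i_l})_{l\in I},\qquad W(x)=M(\|x\|-R)_+-\frac Z2,\qquad F(x)=\max\{g(z(x)),W(x)\}.$$
Let $R_1=2R+Z/M$. By (b), $F(y)=W(y)\ge0$ for $\|y\|\ge R_1$, and $F(y)-W(y)\le(MR_1+Z)/2$ for $\|y\|\le R_1$. Fix $R_2>R_1$ with $L(R_2-R_1)^2\ge MR_1+Z$.

Define a model $F_x$ of $F$ at $x$ as follows.

- If $\|x\|>R_2$, put $F_x=W$.
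- Otherwise take the smallest $j\in\{1,\dots,J\}$ such that $z_l(x)\le\eta$ for all $l\ge j$, and put $F_x=\max\{\hat g_{j,z(x)}(z(\cdot)),W\}$. If there is no such $j$, put $F_x=F$.

Condition (1.2) holds on the orthant. In the first case this is due to the choice of $R_2$. In the second it follows from (a) and $\|z(y)-z(x)\|\le M\|y-x\|$.

**Extension to $\mathbb R^n$.** Write $y=y_+-y_-$ for the decomposition into positive and negative parts. If $\varphi$ is convex on the orthant and $M$-Lipschitz in the $1$-norm, then
$$\varphi^e(y):=\varphi(y_+)+M\|y_-\|_1=\min_{v\ge0}\{\varphi(v)+M\|y-v\|_1\},$$
because $\|y-v\|_1=\|y_+-v\|_1+\|y_-\|_1$ for $v\ge0$. Hence $\varphi^e$ is convex on $\mathbb R^n$.

By (c), this applies to $F$ and to every $F_x$. Set $f=F^e$ and $m_x=(F_{x_+})^e$. Since $\|y_+-x_+\|\le\|y-x\|$, condition (1.2) holds on $\mathbb R^n$. We have $f\ge-Z/2$, with equality at the point $\frac ZM\sum_le_{i_l}$, whose norm is $R$. So $f_*=-Z/2$.

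**Information.** Call $x$ *$k$-good* if either $\|x_+\|>R_2$, or $z_l(x_+)\le\eta$ for all $l\ge k$. By (a), the answer at a $k$-good point is determined by that point and $(i_l)_{l\le k}$.

Fix the random seed of the method. Let $x^1,\dots,x^N$ be its queries, padded if necessary, and let $x^J$ be its output. By induction on $k$, there are points $\tilde x^k$, depending only on $(i_l)_{l<k}$, such that $x^k=\tilde x^k$ whenever $\tilde x^j$ is $j$-good for all $j<k$.

A vector of norm at most $R_2$ has at most $(MR_2/\eta)^2$ coordinates exceeding $\eta/M$. The indices $i_l$, $l\ge k$, are independent of $\tilde x^k$. Therefore
$$\mathbb P\{\tilde x^k\text{ is not }k\text{-good for some }k\le J\}\le\frac{J^2(MR_2/\eta)^2}{n_0}\le\frac12$$
for large $n_0$. With probability at least $1/2$ the output is thus $J$-good, and then $f(x^J)\ge-Z/4=f_*+Z/4$. Averaging over the seed, we conclude that some fixed choice of indices gives expected error at least $Z/8$. ∎

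The next lemma is the main construction. Its models consist of the pieces of $g$ revealed so far, one of which is also included after being raised by at most $\delta_1$. The raised piece covers all unrevealed pieces, up to the slack allowed in (1.2). At the query point it lies below a true piece, so the model stays exact there.

**Lemma 4.** *Let $1\le T\le J$ be an integer, let $\sigma,Z>0$, and put $\gamma=Z/(8J)$. Suppose that*
$$\sigma\le T\Big(\frac\gamma2+\delta_2\Big),\qquad\text{and also}\quad\sigma\le\frac{\delta_1}{8H_T}\quad\text{if }T\ge2.\tag{3.8}$$
*Then there is a chain of height $Z$ and curvature $1/\sigma$.*

*Proof.* Put $c=1/(2H_T)$. Let $c_s=c/s$ for $1\le s<T$ and $c_s=0$ for $s\ge T$. Take $\eta=\gamma/2$ if $T=1$, and $\eta=\min\{\gamma/2,\delta_1/4\}$ otherwise. For $1\le j\le J$ and $1\le t\le T$ define
$$h_j(z)=-j\gamma+\sum_{s=1}^{T-1}c_s\Big(z_{j-s}-\frac{\delta_1}2\Big)_+,\qquad a_{j,t}(z)=\frac1t\sum_{s=0}^{t-1}z_{j-s},$$
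$$g_j=\max_{1\le l\le j}\ \max_{1\le t\le T}\,(h_l-a_{l,t}),\qquad g=g_J.$$
These functions are convex. Since $\sum_sc_s\le1/2$, we have $h_j(z)\le\|z\|_\infty/2$. This gives the first and third conditions in (b). The second follows from $g(z)\ge h_J(z)-z_J\ge-J\gamma-\eta\ge-Z/4$.

Fix $j$ and $z$ as in (a). From now on, let $t$ be the largest index in $\{1,\dots,T\}$ with $a_{j,t}(z)\le\delta_1+\eta$. It exists because $a_{j,1}(z)=z_j\le\eta$. Put
$$q(w)=h_j(w)-a_{j,t}(w)+a_{j,t}(z)-\eta,\qquad\hat g_{j,z}=\max\{g_j,q\}.$$
This function depends only on the data allowed in (a). The slopes of all pieces in each coordinate lie in $[-1,1/2]$, so (c) holds. It remains to check the three parts of (1.2).

**The lower inequality.** The function $q$ is a piece of $g$ shifted upwards by at most $\delta_1$. Hence $\hat g_{j,z}\le g+\delta_1$.

**Exactness at $z$.** Define
$$D(w)=\sum_{s=1}^{T-1}(c_s-c_{s+1})\Big(w_{j-s}-\frac{\delta_1}2\Big)_+,\qquad B(w)=c_1\sum_{i=j}^J\Big(w_i-\frac{\delta_1}2\Big)_+.$$
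Both functions are nonnegative, and both vanish if $T=1$. Since $c_s$ is nonincreasing, for all $l>j$, all $t'\le T$ and all $w\ge0$,
$$h_l(w)-a_{l,t'}(w)\le h_l(w)\le U(w):=h_j(w)-\gamma-D(w)+B(w).$$
Thus $g\le\max\{g_j,U\}$. At $w=z$ we have $B(z)=0$, and so
$$U(z)\le h_j(z)-\eta=q(z)\le h_j(z)-z_j\le g_j(z).$$
It follows that $g(z)=g_j(z)=\hat g_{j,z}(z)$.

**The upper inequality.** Let $d=w-z$. It suffices to show that
$$U(w)-q(w)\le\frac{\|d\|^2}{2\sigma}+\delta_2.\tag{3.9}$$
If $T\ge2$, then $4\sigma\le c\delta_1$ by (3.8), and for $i\ge j$
$$(w_i-\delta_1/2)_+\le(d_i-\delta_1/4)_+\le d_i^2/\delta_1.$$
Hence $B(w)\le\|d\|^2/(4\sigma)$ for every $T$. Also $a_{j,t}(w)-a_{j,t}(z)\le\|d\|/\sqrt t$ and $\eta\le\gamma/2$. Therefore
$$U(w)-q(w)\le\frac{\|d\|}{\sqrt t}-D(w)-\frac\gamma2+\frac{\|d\|^2}{4\sigma}.\tag{3.10}$$

If $t=T$, then $\|d\|/\sqrt T\le\|d\|^2/(4\sigma)+\sigma/T$. In this case (3.9) follows from (3.10), $D\ge0$ and the first condition in (3.8).

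If $t<T$, then $a_{j,t+1}(z)>\delta_1+\eta$ by the maximality of $t$. Since $z_j\le\eta$, this gives $\sum_{s=1}^tz_{j-s}\ge(t+1)\delta_1$. For $s\le t$ we have $c_s-c_{s+1}\ge c/(t(t+1))$. Consequently,
$$D(w)\ge\frac c{t(t+1)}\sum_{s=1}^t\Big(w_{j-s}-\frac{\delta_1}2\Big)\ge\frac{c\delta_1}{2t}-\frac{c\|d\|}{(t+1)\sqrt t}\ge\frac{2\sigma}t-\frac{\|d\|}{4\sqrt t}.$$
Thus
$$\frac{\|d\|}{\sqrt t}-D(w)\le\frac{5\|d\|}{4\sqrt t}-\frac{2\sigma}t\le\frac{\|d\|^2}{4\sigma}+\frac{25\sigma}{16t}-\frac{2\sigma}t\le\frac{\|d\|^2}{4\sigma},$$
and (3.9) again follows from (3.10). ∎

A simpler chain accounts for the last two terms of (2.1).

**Lemma 5.** *If $\delta=\delta_1+\delta_2>0$, there is a chain of height $Z=2\delta$ and curvature $0$.*

*Proof.* Take $\gamma=\eta=Z/(8J)$ and
$$g_j(w)=\max\Big\{-\delta,\ \max_{1\le l\le j}(-l\gamma-w_l)\Big\},\qquad g=g_J,\qquad\hat g_{j,z}=\max\{g_j,\,-(j+1)\gamma-\delta_2\}.$$
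Conditions (b) and (c) are immediate. The pieces of $g$ missing from $g_j$ are at most $-(j+1)\gamma$, so $g\le\hat g_{j,z}+\delta_2$. The added constant is at most $-\delta+\delta_1$, so $\hat g_{j,z}\le g+\delta_1$. Finally, $z_j\le\eta$ implies $g_j(z)\ge-(j+1)\gamma$, and hence $\hat g_{j,z}(z)=g(z)$. ∎

*Proof of Theorem 2.* By (2.2), it suffices to prove three separate lower bounds, of orders
$$\delta_1+\delta_2,\qquad R\sqrt{L\omega/N},\qquad R\sqrt{L\delta_1/(N\Lambda)},$$
and to use the largest. The first follows from Lemmas 3 and 5.

Put $\beta=LR^2/(512J^3)$ and $\omega'=\beta+\delta_2\asymp\omega$. Given $\sigma>0$, take $Z=R\sqrt{L\sigma/(2J)}$. Then $2JZ^2/\sigma=LR^2$ and $\gamma/2=\sqrt{\sigma\beta}$. Whenever (3.8) holds, Lemmas 3 and 4 give the lower bound $\Omega(R\sqrt{L\sigma/N})$.

For the second bound take $T=1$ and $\sigma=\omega'$. Condition (3.8) holds because $\sqrt{\sigma\beta}\ge\beta$.

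For the third bound assume $\delta_1>0$, and put
$$T_1=\lceil\delta_1/\omega'\rceil,\qquad\sigma=\frac{\delta_1}{8H_{T_1}}\asymp\frac{\delta_1}\Lambda.$$
If $\sigma\le\omega'$, the third bound follows from the second. If $\sigma>J^2\beta$, then $R\sqrt{L\sigma/J}\le\sqrt{512}\,\sigma=O(\delta_1)$, and it follows from the first.

In the remaining case, $\omega'<\sigma\le J^2\beta$, take $T=\min\{T_1,J\}$. The second condition in (3.8) holds since $H_T\le H_{T_1}$. The first holds since both
$$T_1(\sqrt{\sigma\beta}+\delta_2)\ge T_1\omega'\ge\delta_1\ge\sigma\qquad\text{and}\qquad J\sqrt{\sigma\beta}\ge\sigma.$$
This completes the proof. ∎

#### 3.2.1. Strongly convex objectives

Suppose, as in [1], that the left inequality in (1.2) is strengthened to
$$m_x(y)+\frac\mu2\|y-x\|^2-\delta_1\le f(y),\tag{3.11}$$
and let $\varkappa=L/\mu\ge2$. With a homogeneous lower error and $\delta_2=0$, the fast gradient method reaches accuracy $O(\delta_1)$ in $O(\sqrt\varkappa\ln(2+LR^2/\delta_1))$ calls [1, Theorem 6]. Without homogeneity an additional term appears.

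**Theorem 4.** *Let (3.11) hold with $\delta_1>0$ and $\delta_2=0$, and fix $C\ge16$. Accuracy $C\delta_1$ can be reached in*
$$O\Big(\sqrt\varkappa\,\ln\Big(2+\frac{LR^2}{\delta_1}\Big)+\frac\varkappa{\ln\varkappa}\Big)$$
*oracle calls. If $\mu R^2\ge\delta_1$ and $\varkappa\to\infty$, every randomized method needs $\Omega(\varkappa/\ln\varkappa)$ calls for this expected accuracy, with a constant depending on $C$.*

*Proof.* Let $(x,\bar f,G)$ be valid with $G\ge16\delta_1$, and put $y=(x+x_*)/2$. Convexity of $m_y$ and (3.11) give
$$f_*\le m_y(y)\le\frac{f(x)+f_*}2+\delta_1-\frac\mu8\|x-x_*\|^2.$$
Hence $\|x-x_*\|^2\le5G/\mu$. In the method of Theorem 3 we may therefore start each run of Algorithm 2 with centre $x$ and squared radius $5G/\mu$. By Lemma 2, such a run costs $O(T\sqrt\varkappa+\varkappa\delta_1/(GH_T))$ calls.

While $G>\sqrt\varkappa\,\delta_1$, use $T=1$, at a cost of $O(\sqrt\varkappa)$ per run. In the remaining $O(\ln\varkappa)$ runs use $T=\lceil\varkappa^{1/4}\rceil$. Their total cost is $O(\varkappa^{3/4}\ln\varkappa+\varkappa/\ln\varkappa)=O(\varkappa/\ln\varkappa)$. This proves the upper bound.

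For the lower bound, take the problems of Theorem 2 with constant $L/2$ on the ball of radius $R_0=\sqrt{\delta_1/\mu}\le R$. Add $\frac\mu2\|y\|^2$ to $f(y)$, and add $\frac\mu2\|x\|^2+\mu\langle x,y-x\rangle$ to $m_x(y)$. The new oracle satisfies (3.11), and it satisfies (1.2) because $L/2+\mu\le L$.

At every point, the error in the original problem exceeds the error in the new one by at most $\mu R_0^2/2=\delta_1/2$. A method with accuracy $C\delta_1$ for the new problem thus has accuracy $(C+\frac12)\delta_1$ for the original. Part 2 of the Corollary, with $K=LR_0^2/(2\delta_1)=\varkappa/2$, completes the proof. ∎
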